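# A Two-Sample Test Based on Energy Statistics and a Dimension-Free Number of Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projections make the energy test fast, but they lose efficiency as the dimension $p$ grows. With $K$ projections, the null variance of the Randomly Projected Energy Statistics of Huang and Huo can exceed that of the energy statistic by a factor $p/(5K)$. We introduce Anchored Projected Energy Statistics (APES), an unbiased approximation that costs $O(KpN\log^2N)$ operations for $N$ observations. Its null variance is at most $1+3/K$ times that of the energy statistic, whatever the distribution, the dimension and the sample size. We then build a permutation test with expected cost $\varepsilon^{-O(1)}pN\log^7N$, which is nearly linear in the size of the input. It is valid in finite samples. If each sample holds at least a fraction $\varepsilon$ of the observations, its power at level $\alpha$ is at least the power of the exact energy test at level $\alpha-\varepsilon$, minus $\varepsilon$. This holds against every alternative in every dimension, with no moment condition.

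## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from distributions $F$ and $G$ on $\mathbb R^p$, and put $N=n+m$. We wish to test
$$\mathcal H_0:F=G\quad\text{against}\quad\mathcal H_1:F\ne G.$$
The energy test [20] uses all pairwise distances, and computing them directly takes order $pN^2$ operations.

Huang and Huo [14] average $K$ univariate energy statistics along random directions. Their Randomly Projected Energy Statistics (RPES) cost $O(KN\log N)$, plus $O(KpN)$ for the projections. Their main result, Theorem 4.12, identifies the null limit of RPES for a fixed distribution in a fixed dimension. It is the basis for their conclusion that little power is lost. We show in Proposition 4.4 that this conclusion is not uniform in $p$. When $K=o(p)$, RPES can have trivial power where the energy test has power tending to one.

Later work has refined the projections. [23] optimize the directions, and [13] apply the method to gradient flows. [12] prove that each distance is estimated with a relative variance bounded independently of $p$. Testing requires more than this. For standard Gaussian data the distances have order $\sqrt p$, while the test depends on their fluctuations, which have order one.

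There are also fast kernel tests based on thinning [7, 1], random features [3] and the Nyström method [2]. Their guarantees concern separation rates, under conditions on tails, smoothness or eigenvalue decay. Most recently, [4] remove tail conditions for a family of product kernels. Their cost contains a factor $(\log N)^{O(p)}$ and is subquadratic for $p=o(\log N/\log\log N)$.

We give two results that hold uniformly over dimensions and distributions. Theorem 4.3 replaces the limit theorem of [14] by a finite-sample bound: the mean squared error of our statistic is at most $3/K$ times the null variance of the energy statistic. Theorem 4.8 gives a test in nearly linear time that keeps the power of the energy test against all alternatives. The starting point is the identity
$$d-s=\frac{d^2-s^2}{d+s},$$
where $d$ is a pairwise distance and $s$ is an offset that the energy statistic ignores. We treat the numerator exactly and use random projections only for the denominator. The error is then proportional to $d-s$ rather than to $d$.

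Several ingredients are borrowed. The low rank of squared distance matrices is classical; see [15]. Expanding distances in squared distances is familiar from high-dimensional asymptotics [24]. Our directions are the random Fourier frequencies [18] of the kernel $e^{-|x-y|}$. We also use the pentagonal inequality [5] and fast multiplication by Cauchy matrices [9]. In the test, treating influential observations separately follows the idea of regularity lemmas for polynomials [6]. Sampling by row norms follows [8], and trading the number of trials against their accuracy is Levin's work investment strategy [10].

Section 2 recalls the energy statistic and its permutation variance. Section 3 describes the algorithms, and Section 4 states their properties. Sections 5 and 6 contain a discussion and a summary. Subroutines and proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. For $u$ uniform on the unit sphere, $C_p$ is the constant with $C_p\mathbb E|u^Tx|=|x|$. The Cauchy–Schwarz inequality gives $C_p^2\ge p$. We assume $n,m\ge2$ and $N\ge5$. Costs are counted in exact arithmetic, with square roots and scalar uniform or normal variates at unit cost.

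## 2 Review of Energy Statistics and Their Permutation Variance

List the pooled observations in uniformly random order as $Z_1,\dots,Z_N$, and let $d_{ij}=|Z_i-Z_j|$. A *labeling* is a vector $w\in\{0,1\}^N$ with $n$ ones. The observed labeling $w_0$ marks the $X$'s. Under $\mathcal H_0$, it is uniform and independent of $Z=(Z_1,\dots,Z_N)$.

An *array* on $I\subset[N]$ is a real function of the unordered pairs of distinct elements of $I$. We put $\langle M,M'\rangle_I=\sum_{i<j\in I}M_{ij}M'_{ij}$, denote the norm by $\|M\|_I$, and omit $I$ when $I=[N]$. An array is *additive* if it has the form $a_i+a_j$, and *centered* if its row sums vanish. These two subspaces are orthogonal complements. The projection $M^\circ$ of $M$ on the centered arrays is the U-centering of [21]. Let $\nu(I)$ be the norm of this projection for the restriction of $d$ to $I$.

**Definition 2.1.** *Let $\gamma_{ij}(w)$ equal $\frac2{nm}$ if $w_i\ne w_j$, equal $-\frac2{n(n-1)}$ if $w_i=w_j=1$, and equal $-\frac2{m(m-1)}$ if $w_i=w_j=0$. Put*
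$$T(w)=\langle\gamma(w),d\rangle .$$
*The unbiased energy statistic is $\mathcal E_{n,m}=T(w_0)$. Its exact permutation p-value is $P_E=\mathbb P_w(T(w)\ge T(w_0))$, where $w$ is a uniform labeling.*

The array $\gamma(w)$ is centered, and
$$\kappa:=\|\gamma(w)\|^2=\frac4{nm}+\frac2{n(n-1)}+\frac2{m(m-1)}\ge\frac{32}{N^2},\qquad|\gamma_{ij}(w)|\le\kappa. \tag{2.1}$$
The next formula is a special case of the classical variance calculation in [16].

**Lemma 2.2.** *Let $|I|=k\ge4$ and $D_k=k(k-3)/2$. Let $e$ be a centered array on $I$, and let $e^\pi$ be its image under a uniform permutation of $I$. For every array $M$ on $I$,*
$$\mathbb E\langle e^\pi,M\rangle_I=0,\qquad\mathbb E\langle e^\pi,M\rangle_I^2=\|e\|_I^2\,\|M^\circ\|_I^2/D_k.$$

Appendix B.1 gives a short proof. In particular, $\operatorname{Var}_wT(w)=\kappa\,\nu([N])^2/D_N$.

Suppose that $F=G$ has a finite second moment. Let $\mathbf k$ be the kernel $-|x-y|$, doubly centered under $F$. Write $DC$ for the squared distance covariance [22], so that $\sigma^2:=DC(X,X)=\mathbb E\,\mathbf k(X,X')^2$. Then $\mathcal E_{n,m}=-\sum_{i<j}\gamma_{ij}(w_0)\mathbf k(Z_i,Z_j)$ is a sum of uncorrelated terms, and
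$$\operatorname{Var}\mathcal E_{n,m}=\kappa\sigma^2. \tag{2.2}$$

## 3 Efficient Computational Method

### 3.1 A Fast Algorithm for One Projection

Choose a uniform three-element set $O\subset[N]$ of *anchors*. With $d_{ii}=0$, define
$$a_i=\frac13\sum_{o\in O}d_{io}-\frac16\sum_{o<o'\in O}d_{oo'},\qquad s_{ij}=a_i+a_j,\qquad B_{ij}=d_{ij}-s_{ij}.$$
Since $s$ is additive, $T(w)=\langle\gamma(w),B\rangle$. For $\omega\in\mathbb R^p$, let
$$B^\omega_{ij}=\frac{(d_{ij}^2-s_{ij}^2)\,s_{ij}}{s_{ij}^2+\big(\omega^T(Z_i-Z_j)\big)^2},$$
with $B^\omega_{ij}=0$ when $s_{ij}=0$.

**Theorem 3.1.** *Given the $a_i$, a vector $\omega$, a set $I$ of $k\ge1$ indices and $x\in\mathbb R^I$, all the sums $\sum_{j\in I\setminus\{i\}}B^\omega_{ij}x_j$, $i\in I$, can be computed in $O(pk\log^2(2k))$ operations.*

The proof is in Appendix B.3.

### 3.2 Anchored Projected Energy Statistics (APES)

The statistic is computed as follows.

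(1) Draw the anchors, compute the $a_i$, and put $S=[N]\setminus O$.

(2) Draw independent copies $\omega_1,\dots,\omega_K$ of $g/|g_0|$, where $g\sim\mathcal N(0,I_p)$ and $g_0\sim\mathcal N(0,1)$ are independent. We call these *Cauchy directions*.

(3) Return
$$\widetilde T_K(w)=\sum_{i<j,\ \{i,j\}\not\subset S}\gamma_{ij}(w)B_{ij}+\frac1K\sum_{k=1}^K\langle\gamma(w),B^{\omega_k}\rangle_S. \tag{3.1}$$

We call $\widetilde{\mathcal E}_{n,m}=\widetilde T_K(w_0)$ the APES. The first sum has $O(N)$ terms. Each inner product needs two applications of Theorem 3.1, with $x=w$ and $x=1-w$. The total cost is therefore $O(KpN\log^2N)$.

### 3.3 A Two-Sample Test Based on APES

A small variance under $\mathcal H_0$ does not control power against every alternative, for two reasons. A few observations may account for most of the permutation variance, while the others decide the p-value. Also, for a particular labeling, the mean of (3.1) may come from rare directions. Steps (1) and (3) below address these two problems.

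The test has an accuracy parameter $\varepsilon\in(0,1/2)$. Put
$$r=\lceil\varepsilon^{-5}\rceil,\qquad R=256r^5,\qquad\delta=\frac{\varepsilon^2}{3000r^2},\qquad L=\lceil\varepsilon^{-3}\rceil. \tag{3.2}$$

(1) Draw the anchors and run Algorithm 1 of Appendix A. It removes at most $256R^2$ further indices from $S$, so that their pairs are treated exactly in (3.1). It also returns a scale $\beta$. This step does not use the labels.

(2) Draw independent uniform labelings $w_1,\dots,w_L$.

(3) For $l=0,\dots,L$, run Algorithm 2 of Appendix A on $w_l$ with fresh randomness. It screens many directions on small subsamples. It returns $U_l=+\infty$ if it finds an unusually large discrepancy, and $U_l=\widetilde T_K(w_l)$ otherwise.

(4) Reject $\mathcal H_0$ at level $\alpha$ when
$$\widehat P:=\frac{1+\#\{1\le l\le L:U_l\ge U_0\}}{1+L}\le\alpha.$$

If $N<R/\varepsilon$, we skip both subroutines and compute $U_l=T(w_l)$ directly.

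## 4 Theoretical Properties

Unless $F$ and $G$ are mentioned, the data are fixed and arbitrary in this section.

### 4.1 Properties of Anchors and Cauchy Directions

The offsets $s_{ij}$ are never much smaller than the distances, and on average they approximate $d$ nearly as well as any additive array.

**Lemma 4.1.** *For all anchors and all $i\ne j$, we have $a_i\ge0$ and $d_{ij}\le3s_{ij}$. For every fixed $I$ with $|I|\ge5$,*
$$\mathbb E\big[\|B\|^2_{I\setminus O}\,\big|\,O\subset I\big]\le2\nu(I)^2.$$

**Lemma 4.2.** *We can write $B^\omega_{ij}=\rho_{ij}(\omega)B_{ij}$, where $0\le\rho_{ij}(\omega)\le4$ and $\rho_{ij}(0)\ge1$. For a Cauchy direction $\omega$,*
$$\mathbb E\rho_{ij}(\omega)=1,\qquad\operatorname{Var}\rho_{ij}(\omega)\le3/2.$$

Both lemmas are proved in Appendix B.2.

### 4.2 Properties under Equality of Distributions

The following is our first main result.

**Theorem 4.3.** *Let $K\ge1$, and let $\widetilde T_K$ be as in Section 3.2.*

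*(1) For every data set and every labeling, $\mathbb E\widetilde T_K(w)=T(w)$.*

*(2) For every data set and a uniform labeling $w$,*
$$\mathbb E\big(\widetilde T_K(w)-T(w)\big)^2\le\frac3K\operatorname{Var}_wT(w).$$

*(3) If $F=G$ has a finite second moment and $\sigma>0$, then*
$$\operatorname{Var}\widetilde{\mathcal E}_{n,m}\le\Big(1+\frac3K\Big)\operatorname{Var}\mathcal E_{n,m}.$$
*Moreover, the laws of $\widetilde{\mathcal E}_{n,m}/(\sigma\sqrt\kappa)$ and $\mathcal E_{n,m}/(\sigma\sqrt\kappa)$ are within $\sqrt{3/K}$ in 2-Wasserstein distance.*

The proof is in Appendix B.4. Thus, if $K\to\infty$ at any rate, the two standardized statistics have the same null limits along every sequence $(n,m,p,F)$. For fixed $F$ and $n/N\to\eta\in(0,1)$, this includes the weighted chi-square limit in [14, Theorem 4.7]. With $K=50$, the value suggested in [14], APES increases the null variance by at most six percent in every dimension.

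RPES has no such property, however its directions are designed.

**Proposition 4.4.** *Let $F=\mathcal N(0,I_p)$, and let $u_1,\dots,u_K$ be unit vectors chosen independently of the data.*

*(1) If $G=F$, the statistic $\overline{\mathcal E}_{n,m}=\frac{C_p}K\sum_k\mathcal E_{n,m}(u_k^TX,u_k^TY)$ satisfies*
$$\operatorname{Var}\overline{\mathcal E}_{n,m}\ge\frac p{5K}\operatorname{Var}\mathcal E_{n,m}.$$

*(2) Let $n=m\ge p\to\infty$ and $K=o(p)$. Consider any level-$\alpha$ tests that use only the directions and the projected samples. There are alternatives $G=\mathcal N(\mu,I_p)$ under which their power is at most $\alpha+o(1)$, while $P_E\to0$ in probability.*

The proof is in Appendix B.5. APES escapes this bound because its numerator uses all coordinates.

### 4.3 Power under Inequality of Distributions

In the next three lemmas, the parameters are those of (3.2), $N\ge R/\varepsilon$, and
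$$\nu_*=\min\{\nu(I):|I|\ge N-R\}.$$
Algorithm 1 computes estimates $\hat b_i$ of the row norms $b_i=(\sum_{j\in S\setminus\{i\}}B_{ij}^2)^{1/2}$. We call them *accurate* if $b_i^2\le\hat b_i^2\le64b_i^2$ for all $i\in S$.

**Lemma 4.5.** *With probability at least $1-C\varepsilon$, the estimates returned by Algorithm 1 are accurate and $\beta^2\le512\nu_*^2/\varepsilon$.*

**Lemma 4.6.** *Fix the anchors and an output of Algorithm 1 with accurate estimates. Let $U(w)$ be the output of Algorithm 2.*

*(1) For every labeling $w$, $\ \mathbb P\big(U(w)<T(w)-\delta\kappa\beta\big)\le C\delta$.*

*(2) For a uniform labeling $w$, $\ \mathbb P\big(U(w)>T(w)+\delta\kappa\beta\big)\le C\delta$.*

The third lemma shows that errors of this size barely move the p-value.

**Lemma 4.7.** *Suppose that $\min(n,m)\ge\varepsilon N$ and $\nu_*>0$. For a uniform labeling $w$, every interval of length $\varepsilon\kappa\nu_*/(64r^2)$ contains $T(w)$ with probability at most $C\varepsilon$.*

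Together they give our second main result.

**Theorem 4.8.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $0<\varepsilon<1/2$ and $\min(n,m)\ge\varepsilon N$. Run the test of Section 3.3 with accuracy parameter $\varepsilon/C_0$.*

*(1) On every data set, the expected cost is $O(\varepsilon^{-C_1}pN\log^7N)$.*

*(2) If $F=G$, then $\mathbb P(\widehat P\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$.*

*(3) On every data set, $\widehat P\le P_E+\varepsilon$ with probability at least $1-\varepsilon$.*

*Consequently, for every dimension $p$, all distributions $F,G$ on $\mathbb R^p$ and every $\alpha$,*
$$\mathbb P_{F,G}(\widehat P\le\alpha)\ge\mathbb P_{F,G}(P_E\le\alpha-\varepsilon)-\varepsilon.$$

The proofs are in Appendices B.6–B.9.

## 5 Discussion

For Gaussian mean shifts in high dimension, [19] find that block versions of kernel and distance statistics lose power as their cost is reduced. Theorem 4.8 shows that this trade-off can be avoided for the energy test. With $\varepsilon=1/\log N$, the losses in level and power both vanish, and the cost is still $pN$ times a power of $\log N$.

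The two main results differ in their practical reach. Theorem 4.3 concerns a short algorithm and has a small explicit constant. In Theorem 4.8, the exponent $C_1$ given by our proof is large, and we have not tried to reduce it. That theorem is also one-sided: the screening step may reject where the energy test does not.

Our costs refer to exact arithmetic. A floating-point implementation should use a stable method for Cauchy matrices, such as the fast multipole method [11]. We have not analyzed rounding errors, and we report no simulations.

## 6 Conclusion

Three anchors and a factorization of the centered distances remove the dimension from the number of projections that the energy statistic requires. The null variance ratio falls from at least $p/(5K)$ for RPES on Gaussian data to at most $1+3/K$ for APES on all distributions with a finite second moment. A test built on APES runs in nearly linear time and retains the power of the exact energy test, up to any prescribed loss, against all alternatives.

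## A Algorithms

In addition to (3.2), put
$$\ell=\lceil\log_2(2N)\rceil,\qquad\Lambda=\ell^2\delta^{-4},\qquad K=\lceil\Lambda^2\delta^{-4}\rceil,\qquad J=\lceil C_2\log(N/\delta)\rceil,$$
where $C_2$ is a sufficiently large absolute constant.

To *estimate the rows on $S$*, draw independent standard normal variables $g_{kj}$ and compute, by Theorem 3.1 with $\omega=0$,
$$\hat b_i^2=\frac2J\sum_{k=1}^J\Big(\sum_{j\in S\setminus\{i\}}B^0_{ij}g_{kj}\Big)^2\quad(i\in S),\qquad\beta^2=\sum_{i\in S}\hat b_i^2.$$

**Algorithm 1: Removing Influential Observations**

1. Start with $S=[N]\setminus O$.
2. Repeat $R$ times: estimate the rows on $S$, then delete every $i$ with $\hat b_i^2>\beta^2/(256R)$.
3. Estimate the rows once more. Return $S$, the $\hat b_i$ and $\beta$.

**Algorithm 2: APES with Screening, for a Labeling $w$**

1. If $\beta=0$, go to step 4. Otherwise put $f_i=\hat b_i/\beta$.
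2. The *levels* are the numbers $t\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ with $t<2N$. For each level, put $q=\Lambda/t$ and $\pi_i=q(1+\sqrt Nf_i)$, and draw $K_t=\lceil\ell t\delta^{-3}\rceil$ Cauchy directions. For each such direction $\omega$, compute $J$ conditionally independent copies of
$$\widehat V=\frac1{\kappa\beta}\sum_{i<j\in S}\gamma_{ij}(w)B^\omega_{ij}\frac{x_ix_j}{\pi_i\pi_j},$$
where the $x_i\sim\operatorname{Poisson}(\pi_i)$ are independent.
3. A direction at level $t$ raises an *alarm* if at least $J/64$ of its copies satisfy $|\widehat V|\ge t/2$. If there is an alarm, return $+\infty$.
4. Return $\widetilde T_K(w)$ from (3.1), using the set $S$ of Algorithm 1 and fresh directions.

## B Proofs

### B.1 Proof of Lemma 2.2

*Proof.* We may replace $M$ by $M^\circ$. The mean is zero because the entries of $e$ sum to zero.

Classify ordered pairs of edges of the complete graph on $I$ as equal, sharing one vertex, or disjoint. The three classes have sizes
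$$k(k-1)/2,\qquad k(k-1)(k-2),\qquad k(k-1)(k-2)(k-3)/4.$$
For a centered array $M$, the products of entries over these classes sum to $\|M\|_I^2$, $-2\|M\|_I^2$ and $\|M\|_I^2$. This follows by squaring the row sums and the total sum. The same holds for $e$. Permutations act transitively on each class, so the second moment is $\|e\|_I^2\|M\|_I^2$ times
$$\frac2{k(k-1)}+\frac4{k(k-1)(k-2)}+\frac4{k(k-1)(k-2)(k-3)}=\frac2{k(k-3)}.\qquad\square$$

### B.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* The triangle inequality gives $a_i\ge0$. Let $y_1,\dots,y_5$ be the three anchor points followed by $Z_i,Z_j$, and let $\theta=(1,1,1,-1,-1)$. Then
$$d_{ij}-3s_{ij}=\sum_{k<l}\theta_k\theta_l|y_k-y_l|.$$
The pentagonal inequality says that this is nonpositive. Indeed, for points on a line the sum equals $\int h(t)(1-h(t))\,dt$, where $h(t)=\sum_{k:y_k\le t}\theta_k$ is an integer. The general case follows from $|x|=C_p\mathbb E|u^Tx|$.

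Now let $O\subset I$ and $i,j\in I\setminus O$. Then $B_{ij}=\langle e,d\rangle_I$, where $e$ equals $1$ on $\{i,j\}$, equals $-1/3$ on the six pairs joining $i$ or $j$ to $O$, equals $1/3$ on the three pairs in $O$, and vanishes elsewhere. This array is centered, and $\|e\|_I^2=2$. With $k=|I|$, Lemma 2.2 gives
$$\mathbb E\big[\|B\|_{I\setminus O}^2\mid O\subset I\big]=\binom{k-3}2\frac{2\nu(I)^2}{D_k}=\frac{2(k-4)}k\nu(I)^2.\qquad\square$$

*Proof of Lemma 4.2.* Drop the indices and put $\xi=\omega^T(Z_i-Z_j)$. If $s=0$, then $d=B=0$, and we take $\rho=1$. Otherwise $\rho=(d+s)s/(s^2+\xi^2)$. The deterministic bounds follow from $0\le d\le3s$.

For a Cauchy direction, $\mathbb Ee^{-\mathrm it\xi}=e^{-d|t|}$. Let $z=1/(s+\mathrm i\xi)$. From $z=\int_0^\infty e^{-t(s+\mathrm i\xi)}dt$ and $z^2=\int_0^\infty te^{-t(s+\mathrm i\xi)}dt$, we get $\mathbb Ez=(s+d)^{-1}$ and $\mathbb Ez^2=(s+d)^{-2}$. Also,
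$$\rho=(s+d)\operatorname{Re}z,\qquad2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2=s^{-1}\operatorname{Re}z+\operatorname{Re}z^2.$$
Hence $\mathbb E\rho=1$ and $\mathbb E\rho^2=1+d/(2s)\le5/2$. $\square$

### B.3 Proof of Theorem 3.1

*Proof.* We use the result of [9]: a $k\times k$ matrix with entries $1/(y_i-y'_j)$, for distinct complex nodes, can be applied to a vector in $O(k\log^2(2k))$ operations. Repetitions among the $y_i$, or among the $y'_j$, are handled by merging them.

Suppose first that $a_i>0$ on $I$. Put $z_i=a_i+\mathrm i\,\omega^TZ_i$ and $h_i=|Z_i|^2-a_i^2$. Then
$$B^\omega_{ij}=\big(h_i+h_j-2a_ia_j-2Z_i^TZ_j\big)\operatorname{Re}\frac1{z_i+\bar z_j}.$$
The first factor is a sum of $p+3$ products of a real function of $i$ and a real function of $j$. The nodes $z_i$ and $-\bar z_j$ lie in opposite open half-planes. So $p+3$ Cauchy products suffice, after which we subtract the diagonal terms.

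By Lemma 4.1, all indices with $a_i=0$ carry the same point $Z_i$. Their rows of $B^\omega$, with zero on the diagonal, are identical. All terms involving them can therefore be computed directly in $O(pk)$ operations. $\square$

### B.4 Proof of Theorem 4.3

*Proof.* Part (1) follows from $\mathbb E\rho_{ij}=1$ and $T(w)=\langle\gamma(w),B\rangle$.

For (2), write $\widetilde T_K(w)-T(w)=\langle\gamma(w),M\rangle$. Here $M_{ij}=B_{ij}\big(K^{-1}\sum_k\rho_{ij}(\omega_k)-1\big)$ on pairs in $S$, and $M_{ij}=0$ elsewhere. We average over $w$, the directions and the anchors, in this order. Lemmas 2.2, 4.2 and 4.1 give
$$\mathbb E\langle\gamma(w),M\rangle^2\le\frac\kappa{D_N}\mathbb E\|M\|^2\le\frac{3\kappa}{2KD_N}\mathbb E\|B\|_S^2\le\frac3K\cdot\frac{\kappa\,\nu([N])^2}{D_N}.$$

Under $\mathcal H_0$, the labeling $w_0$ is uniform given $Z$. Averaging (2) over $Z$ and using (2.2) yields $\mathbb E(\widetilde{\mathcal E}_{n,m}-\mathcal E_{n,m})^2\le3\kappa\sigma^2/K$. This gives the Wasserstein bound. By (1), the difference is uncorrelated with $\mathcal E_{n,m}$, which gives the variance bound. $\square$

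### B.5 Proof of Proposition 4.4

*Proof.* (1) Condition on the directions. The statistic has mean zero, and the argument for (2.2) gives its variance as
$$\frac{\kappa C_p^2}{K^2}\sum_{k,k'}DC(u_k^TX,u_{k'}^TX).$$
All terms are nonnegative. Each diagonal term is the squared distance variance of a standard normal variable, which is $\frac43-\frac{4(\sqrt3-1)}\pi>\frac25$; see [22, Theorem 7 and its proof]. The Gaussian Poincaré inequality gives $\sigma^2\le\operatorname{Var}|X-X'|\le2$. Now use $C_p^2\ge p$ and (2.2).

(2) Choose $A\to\infty$ with $A^2K/p\to0$. Put $\theta^2=A\sqrt p/n$, so that $\theta\le1$ eventually. Let $\mu=\theta\xi/\sqrt p$ with $\xi$ uniform on $\{\pm1\}^p$.

Let $\Pi$ project on the span of the directions, and put $b=A/\sqrt p$. Let $\xi'$ be an independent copy of $\xi$, and let $g\sim\mathcal N(0,I_p)$. The chi-square divergence between the mixture law and the null law of the projected samples satisfies
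$$1+\chi^2=\mathbb Ee^{b\xi^T\Pi\xi'}\le\mathbb Ee^{b^2|\Pi\xi|^2/2}=\mathbb Ee^{bg^T\Pi\xi}\le\mathbb Ee^{b^2|\Pi g|^2/2}\le(1-b^2)^{-K/2}\to1.$$
The bound is uniform in the directions. So the average power is at most $\alpha+o(1)$, and the same holds for some $\mu$ with $|\mu|=\theta$.

Fix such a $\mu$, and let $\Phi$ be the standard normal distribution function. Averaging univariate energy distances gives
$$\mathbb E\,\mathcal E_{n,m}=2C_p\,\mathbb E_u\!\int\big(\Phi(x)-\Phi(x-u^T\mu)\big)^2dx\ge cC_p\theta^2/p\ge cA/n.$$
Let $\phi(x)=\mathbb E|x-X|$ and $h(x)=\phi(x-\mu)-\phi(x)$. The Hessian of $\phi$ has operator norm at most $\mathbb E|x-X|^{-1}\le(p-2)^{-1/2}$. Thus $h$ is $\theta(p-2)^{-1/2}$-Lipschitz.

Up to a constant, the linear part of the Hoeffding decomposition of $\mathcal E_{n,m}$ is $\frac2n\sum_ih(X_i)-\frac2n\sum_jh(Y_j)$. Each distance has variance at most 2, so the quadratic part has variance at most $2\kappa$. The Poincaré inequality now gives
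$$\operatorname{Var}\mathcal E_{n,m}\le C\theta^2/(np)+2\kappa\le C/n^2.$$
Hence $n\mathcal E_{n,m}\to\infty$ in probability.

Finally, $\mathbb E(d_{ij}-\mathbb E|X-X'|)^2\le2+\theta^2\le3$. Constant arrays are additive, so $\mathbb E\,\nu([N])^2\le3\binom N2$ and $\mathbb E\operatorname{Var}_wT(w)\le C/n^2$. Chebyshev's inequality for the permutation distribution gives $P_E\to0$ in probability. $\square$

### B.6 Proof of Lemma 4.5

*Proof.* By Lemma 4.2, each inner sum in the definition of $\hat b_i^2$ is a centered normal variable with variance in $[b_i^2,16b_i^2]$. A variable $\chi_J^2/J$ lies in $[1/2,2]$ except with probability $2e^{-cJ}$. Since $R\le N$, the estimates in all $R+1$ rounds are accurate except with probability $\delta$. Accuracy implies $\beta^2\le128\|B\|_S^2$.

Let $I$ attain $\nu_*$. We claim that, when all estimates are accurate, the final set satisfies
$$\|B\|_S^2\le2\|B\|_{I\setminus O}^2. \tag{B.1}$$
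Suppose not. As $S$ only shrinks, (B.1) fails in every round. In each round, the pairs meeting $S\setminus I$ then carry more than half of $\|B\|_S^2$. Since $|S\setminus I|\le R$, some $i\in S\setminus I$ has
$$\hat b_i^2\ge b_i^2>\|B\|_S^2/(2R)\ge\beta^2/(256R),$$
and is deleted. After $R$ rounds we have $S\subset I\setminus O$, a contradiction.

The event $O\subset I$ fails with probability at most $3R/N\le3\varepsilon$. Given this event, Lemma 4.1 and Markov's inequality give $\|B\|_{I\setminus O}^2\le2\nu_*^2/\varepsilon$ except with probability $\varepsilon$. Combining these bounds proves the lemma. $\square$

### B.7 Proof of Lemma 4.6

*Proof.* If $\beta=0$, then $B$ vanishes on $S$ and $U(w)=T(w)$. Assume $\beta>0$. For $i,j\in S$, put
$$M_{ij}=\frac{\gamma_{ij}(w)B^\omega_{ij}}{\kappa\beta},\qquad h_i=\sum_{j\in S\setminus\{i\}}M_{ij},\qquad V=\sum_{i<j\in S}M_{ij}.$$
We have $\sum_if_i^2=1$. By (2.1), Lemma 4.2 and accuracy, $\sum_jM_{ij}^2\le16f_i^2$. Therefore
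$$\|M\|_S^2\le8,\qquad|h_i|\le4\sqrt Nf_i,\qquad|V|\le2N. \tag{B.2}$$
There are at most $\ell$ levels. At level $t$, put $\zeta_i=x_i/\pi_i-1$. Then
$$\widehat V=V+A_1+A_2,\qquad A_1=\sum_ih_i\zeta_i,\qquad A_2=\sum_{i<j}M_{ij}\zeta_i\zeta_j.$$
Given $w$ and $\omega$, the variables $A_1,A_2$ have mean zero and are uncorrelated. Since $\pi_i\ge q$,
$$v:=\mathbb EA_1^2=\sum_i\frac{h_i^2}{\pi_i}\le\frac1q\sum_ih_i^2,\qquad\mathbb EA_2^2\le\frac8{q^2}. \tag{B.3}$$

*Step 1: a large $|V|$ raises an alarm.* By (B.2), $|h_i|/\pi_i\le4/q$. Hence
$$\mathbb EA_1^4=3v^2+\sum_ih_i^4/\pi_i^3\le3v^2+16v/q^2.$$
If $v\le16/q^2$, Cantelli's inequality gives $\mathbb P(A_1\ge-4/q)\ge1/2$. Otherwise $\mathbb EA_1^4\le4v^2$. Hölder's inequality then gives $\mathbb EA_1^+=\frac12\mathbb E|A_1|\ge\sqrt v/4$, so $\mathbb P(A_1>0)\ge1/16$ by Cauchy–Schwarz. In both cases $\mathbb P(A_1\ge-4/q)\ge1/16$, and the same holds for $-A_1$.

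By (B.3), $\mathbb P(|A_2|>16/q)\le1/32$. Also $20/q\le t/2$, because $\Lambda\ge100$. Thus $|V|>t$ implies $\mathbb P(|\widehat V|\ge t/2)\ge1/32$. By Hoeffding's inequality, such a direction raises an alarm except with probability $e^{-cJ}\le\delta$.

*Step 2: an undetected error is unlikely.* We show that, for every fixed $w$,
$$\mathbb P\big(\text{no alarm and }|\widetilde T_K(w)-T(w)|>\delta\kappa\beta\big)\le3\delta. \tag{B.4}$$
Suppose first that some level satisfies $\mathbb P_\omega(|V|>t)>\delta^2/(\ell t)$. One of its $K_t$ directions has $|V|>t$, except with probability $e^{-1/\delta}\le\delta$. Step 1 then gives (B.4).

Otherwise, as $|V|\le2N$ and the intervals $[t,2t)$ cover $[\Lambda,2N)$,
$$\mathbb E_\omega(|V|-\Lambda)^+\le\sum_tt\,\mathbb P_\omega(|V|>t)\le\delta^2.$$
The variable $(\widetilde T_K(w)-T(w))/(\kappa\beta)$ is an average of $K$ independent copies of $V-\mathbb E_\omega V$. Split $V$ into its clipping to $[-\Lambda,\Lambda]$ and a remainder. The expected absolute value of the average is then at most $\Lambda/\sqrt K+2\delta^2\le3\delta^2$. Markov's inequality gives (B.4). This proves part (1).

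*Step 3: alarms are rare for a uniform labeling.* Fix $\omega$ and a level $t$. By (2.1), $\kappa D_N\ge4$. Since $\|B^\omega\|_S^2\le8\beta^2$, Lemma 2.2 gives $\mathbb E_wV^2\le8/(\kappa D_N)\le2$.

Given $w_i$, the vector $(\gamma_{ij}(w))_{j\ne i}$ is exchangeable, sums to zero, and has entries bounded by $\kappa$. Its second-moment matrix therefore has operator norm at most $\kappa^2(N-1)/(N-2)\le2\kappa^2$. It follows that $\mathbb E_wh_i^2\le32f_i^2$. Thus $\mathbb E_w(V^2+v)\le34/q$, and
$$\mathbb P_w\big(V^2+v>t^2/1024\big)\le C/(\Lambda t).$$
For $w$ outside this event, $\mathbb E\widehat V^2\le t^2/1024+8t^2/\Lambda^2\le t^2/512$. Then $\mathbb P(|\widehat V|\ge t/2)\le1/128$, and the direction raises an alarm with probability at most $e^{-cJ}$. A union bound gives
$$\mathbb P(\text{alarm})\le\sum_tK_t\Big(\frac C{\Lambda t}+e^{-cJ}\Big)\le\frac{C\ell^2}{\delta^3\Lambda}+\frac{4\ell^2N}{\delta^3}e^{-cJ}\le C\delta.$$
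With (B.4), this proves part (2). $\square$

### B.8 Proof of Lemma 4.7

We use the following consequence of a theorem of Meka, Nguyen and Vu.

**Lemma B.1** ([17, Theorem 1.6]). *Suppose that a multilinear quadratic polynomial in independent uniform signs has $k\ge1$ quadratic monomials on disjoint pairs of variables, each with coefficient at least $\tau>0$ in absolute value. Then it lies in any given interval of length $\tau$ with probability at most $Ck^{-1/3}$.*

*Proof of Lemma 4.7. Step 1: a partition into blocks.* For an ordered quadruple $Q=(i,i',j,j')$ of distinct indices, let
$$\Delta_Q=d_{ij}-d_{ij'}-d_{i'j}+d_{i'j'}.$$
Its coefficient array is centered and has squared norm 4. For $|I|=k\ge4$, Lemma 2.2 shows that the average of $\Delta_Q^2$ over $Q\subset I$ is $4\nu(I)^2/D_k$. Equivalently,
$$\sum_{Q\subset I}\Delta_Q^2=8(k-1)(k-2)\nu(I)^2. \tag{B.5}$$
Since $N-R\ge N/2$, this sum is at least $W_0:=N^2\nu_*^2$ whenever $|I|\ge N-R$.

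Choose weights $0\le x_Q\le\Delta_Q^2$ that maximize $W=\sum_Qx_Q$ subject to $\sum_{Q\ni i}x_Q\le4W_0/R$ for every $i$. If at least $R$ of these index constraints are tight, summing them gives $W\ge W_0$. Otherwise, maximality forces $x_Q=\Delta_Q^2$ for every $Q$ that avoids the tight indices, and again $W\ge W_0$.

Assign the indices independently and uniformly to blocks $I_1,\dots,I_r$. The weight $W_v=\sum_{Q\subset I_v}x_Q$ has mean $W/r^4$. Only intersecting quadruples contribute to its variance, which is therefore at most $16WW_0/(Rr^4)$. Chebyshev's inequality gives
$$\mathbb P\Big(W_v<\frac W{2r^4}\Big)\le\frac{64r^4}R=\frac1{4r},\qquad\mathbb P\Big(|I_v|<\frac N{2r}\Big)\le\frac{4r}N\le\frac1{4r}.$$
By a union bound and (B.5), we can fix a partition such that
$$N_v:=|I_v|\ge\frac N{2r},\qquad\nu(I_v)\ge\frac{\nu_*}{4r^2}\qquad(1\le v\le r). \tag{B.6}$$

*Step 2: generating the labeling from signs.* The number $n_v$ of ones in $I_v$ is hypergeometric, with variance at most $N_v/4$. Except with probability $2r^2/(\varepsilon^2N)\le\varepsilon$, every block has at least $\varepsilon N_v/2$ labels of each kind. Condition on such counts. The labelings of the blocks are then independent and uniform.

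In block $v$, put $k_v=\lfloor\varepsilon N_v/4\rfloor\ge\varepsilon N_v/8$. Choose a uniform list of $4k_v$ distinct indices, and arrange it in pairs $(i_k,i_k')$ and $(j_l,j_l')$, $1\le k,l\le k_v$. Place $n_v-2k_v$ ones uniformly on the rest of the block. Using independent uniform signs $y_v,y_v',\xi_k,\xi_l'$, set
$$w_{i_k}=1-w_{i_k'}=\frac{1+y_v\xi_k}2,\qquad w_{j_l}=1-w_{j_l'}=\frac{1+y_v'\xi_l'}2.$$
The resulting law is invariant under permutations of the block, so it is uniform. We do this independently in each block.

By Definition 2.1, $T(w)$ equals $-\kappa\sum_{i<j}d_{ij}w_iw_j$ plus an affine function of $w$. Given everything except the $2r$ signs $y_v,y_v'$, it is a multilinear polynomial of degree at most two in those signs. The coefficient of $y_vy_v'$ is $-\kappa\Gamma_v/4$, where
$$\Gamma_v=\sum_{k,l}\xi_k\xi_l'\Delta_{kl},\qquad\Delta_{kl}=\Delta_{(i_k,i_k',j_l,j_l')}.$$

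*Step 3: many coefficients are large.* The $\Gamma_v$ are independent, and
$$\mathbb E\Gamma_v^2=4k_v^2\nu(I_v)^2/D_{N_v}\ge\varepsilon^2\nu(I_v)^2/8.$$
The $\Delta_{kl}$ do not change when $d$ is replaced by its centered projection on $I_v$, and they involve disjoint sets of entries. Hence $\sum_{k,l}\Delta_{kl}^2\le4\nu(I_v)^2$. Bonami's fourth-moment inequality for quadratic forms in signs gives
$$\mathbb E\Gamma_v^4\le81\,\mathbb E\Big(\sum_{k,l}\Delta_{kl}^2\Big)^2\le324\,\nu(I_v)^2\,\mathbb E\Gamma_v^2.$$
By the Paley–Zygmund inequality, $|\Gamma_v|\ge\varepsilon\nu(I_v)/4$ with probability at least $c\varepsilon^2$.

Since $r\ge\varepsilon^{-5}$, Chebyshev's inequality shows that this occurs in at least $c\varepsilon^{-3}$ blocks, except with probability $C\varepsilon^3$. By (B.6), each such block has a coefficient of absolute value at least $\varepsilon\kappa\nu_*/(64r^2)$. Lemma B.1 completes the proof. $\square$

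### B.9 Proof of Theorem 4.8

*Proof.* We analyze the test with accuracy parameter $\varepsilon$, and prove (3) with $C\varepsilon$ in both places. Replacing $\varepsilon$ by $\varepsilon/C_0$ then gives the theorem, since the condition on $\min(n,m)$ remains true.

(1) If $N<R/\varepsilon$, the direct cost $O(LpN^2)$ is within the bound. Otherwise, Algorithm 1 costs $O(RJpN\log^2N)$. Each of its rounds deletes at most $256R$ indices, so one evaluation of (3.1) costs $O(R^2pN+KpN\log^2N)$.

At level $t$, we have $\sum_i\pi_i\le2qN$ and $qN\ge1$. To generate the $x_i$, draw a Poisson number of indices, with mean $\sum_i\pi_i$, from the distribution proportional to $1+\sqrt Nf_i$. Each draw takes $O(\log N)$ operations by binary search in one precomputed table. Apply Theorem 3.1 to the indices drawn. One copy of $\widehat V$ then has expected cost $O(pqN\log^2N)$. Screening one labeling costs, in expectation,
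$$O\Big(\sum_tK_tJ\,p\frac{\Lambda N}t\log^2N\Big)=O\big(\delta^{-7}J\ell^4pN\log^2N\big).$$
There are $L+1$ labelings, and $K=O(\ell^4\delta^{-12})$. This proves (1).

(2) Under $\mathcal H_0$, condition on $Z$, the anchors and the output of Algorithm 1. The labelings $w_0,\dots,w_L$ are i.i.d., and so are $U_0,\dots,U_L$. The rank p-value $\widehat P$, which counts ties against rejection, is therefore valid.

(3) Fix $Z$ and $w_0$. Suppose that $N\ge R/\varepsilon$, and condition on an outcome of step (1) of the test that satisfies Lemma 4.5. Put $\tau=\delta\kappa\beta$. By (3.2),
$$2\tau\le\varepsilon\kappa\nu_*/(64r^2).$$
It follows that
$$\mathbb P_w\big(T(w_0)-2\tau\le T(w)<T(w_0)\big)\le C\varepsilon.$$
This is Lemma 4.7 if $\nu_*>0$, and the event is empty if $\nu_*=0$.

The events $\{U_l\ge T(w_0)-\tau\}$, $1\le l\le L$, are independent. By Lemma 4.6(2), each has probability at most
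$$\mathbb P_w\big(T(w)\ge T(w_0)-2\tau\big)+C\delta\le P_E+C\varepsilon.$$
Their frequency exceeds their probability by more than $\varepsilon$ with probability at most $1/(4L\varepsilon^2)\le\varepsilon$. By Lemma 4.6(1), $U_0\ge T(w_0)-\tau$ except with probability $C\delta$. Outside these exceptional events,
$$\widehat P\le1/L+P_E+C\varepsilon\le P_E+C\varepsilon.$$
If $N<R/\varepsilon$, the same frequency bound applies with $\tau=0$ and $U_l=T(w_l)$. This proves (3). Integrating over the data gives the power inequality. $\square$
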